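\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assm}[theorem]{Assumption}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbf R}
\newcommand{\U}{\mathcal U}
\newcommand{\N}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\newcommand{\gE}{\gamma_{\rm E}}
\newcommand{\gF}{\gamma_{\rm F}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{Recovering from Vacancies: A Sharp Stability Law for Finite-Range Many-Body Interatomic Potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An interatomic potential is fitted to total energies and forces, but is assembled from many-body terms that are never observed. Torabi, Ho, Ortner and Qiu showed that a single such term can be recovered when the clusters of atoms are independent. We treat all terms up to body order $\nu+1$ at once, for Euclidean-invariant potentials of finite range, with clusters taken from actual configurations. Recovery is then governed by vacancies. Forces near the structures obtained from a given one by removing at most $\nu-1$ atoms determine the gradient of every term at its clusters, and in general $\nu-2$ do not suffice. For any structure that is rattled and randomly thinned, we bound the stability constants from below in terms of a Christoffel function of the coordination number. Almost every lattice attains these bounds up to constants, for large cutoff and small rattling. With $J\le\nu$ fixed, equally spaced vacancy fractions, averaging over $K$ neighbours costs a factor of order $K^{\lfloor(\nu-1)/J\rfloor}$ in the worst case. For finite-range canonical ensembles in large cells we prove stability at every temperature and density, uniformly in the number of atoms, in norms that omit near-collisions. For $\nu\ge2$ an Arrhenius factor in this bound cannot be avoided. We also give finite-sample bounds that need no spatial mixing.
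\end{abstract}

\section{Introduction}

Machine learning interatomic potentials (MLIPs) replace an electronic structure calculation by a regression model \cite{BP}. In linear models \cite{Sh,Dr} the energy of a configuration $\R$ is
\[
 E(\R)=\sum_{c\subset\R}V(c),
\]
where $c$ runs over clusters of $2$ to $\nu+1$ atoms whose diameter is below a cutoff $r$. The labels are total energies and forces, so no single $V(c)$ is ever seen. Yet these terms decide what the model predicts when the same clusters are assembled differently, as they are at a surface or around a void.

Torabi, Ho, Ortner and Qiu \cite{THOQ} call this problem \emph{recovery from averages}. They ask whether the terms are identifiable, in which norm, and whether summing over more clusters makes recovery harder. For one body order and independent clusters, they find that energies control a weighted $L^2$ norm and forces a weighted $H^1$ seminorm, with no loss from averaging in the population limit. They leave open two features of an actual fit: all body orders are estimated together, and the clusters of a configuration are strongly dependent.

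We treat both features, and the answer changes. In a crystal the number of neighbours of an atom does not fluctuate, so a pair term can be traded for terms of higher order without altering any label. Small vibrations do not break this degeneracy. Vacancies do, and the number needed to determine the gradients of all terms is exactly $\nu-1$ (Theorem~\ref{thm:threshold}).

The main result is the quantitative form of this threshold. Take any structure with at most $K$ sites within distance $2r$ of each site. Displace its atoms at random by up to $\sigma\le r/2$. Then delete them independently with a probability that may vary between samples within $[q,2q]$, where $q\le1/4$. Let $\kappa$ be the number of survivors among $K$ sites, and put
\begin{equation}\label{eq:lambda}
 \lambda:=\min\bigl\{\E P(\kappa)^2:\ P\text{ a polynomial of degree at most }\nu-1,\ P(0)=1\bigr\}.
\end{equation}
This is the Christoffel function of the coordination number, evaluated at the vacuum. For three-body models it equals $\Var\kappa/\E\kappa^2$. Let $\gE$ and $\gF$ be the best constants with which the energy and force losses control the $L^2$ norm and the $H^1$ seminorm. Theorem~\ref{thm:law} gives
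\[
 \gE\asymp q^2\lambda,\qquad \gF\asymp(q+\sigma^2/r^2)\,\lambda .
\]
The lower bounds hold for every structure. The upper bounds hold for almost every lattice, when the cutoff is large and the rattling small. With one vacancy fraction, $\lambda\asymp(q/K)^{\nu-1}$, so averaging does have a price. With $\nu$ equally spaced fractions and $q=1/4$, both lower bounds depend only on $\nu$ and the dimension. The ill-conditioning between body orders can therefore be removed by the design of the data.

We then consider equilibrium data, where the only vacancies are thermal ones. For a finite-range energy in a large periodic cell, and with atoms near a collision omitted from the norms, both constants are positive at every temperature and density, uniformly in the number of atoms. For $\nu\ge2$ they can be exponentially small in the inverse temperature (Theorem~\ref{thm:gibbs}). In both settings the force inequality persists for finite data, even for one snapshot, up to a logarithmic error term (Theorem~\ref{thm:finite}).

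\paragraph{Related work}
The closest work is \cite{THOQ}. Non-uniqueness and ill-conditioning of body-ordered representations are discussed in \cite{Du}. Fitted low-order terms have been observed to differ widely from the quantum-mechanical ones, for bulk carbon \cite{Tan} and for hydrogen clusters \cite{Ch}. Generalisation to defect configurations is analysed in \cite{OW}. For pair interactions, a positive $\gF$ is a form of the coercivity condition used in learning interaction kernels \cite{LZTM,LL}. Self-stresses, which we use for the upper bounds, appear in that context in \cite{HMZ}. We know of no earlier form of the vacancy threshold or of the stability law.

Several tools are borrowed. The passage from many-body terms to lattice cluster expansions is classical in alloy theory \cite{DFS}, and is an instance of the comparison between anchored and ANOVA decompositions \cite{HRW}. Polynomial extrapolation in an occupation probability is used for causal inference in \cite{CEY}. Our treatment of the canonical ensemble draws on deletion tolerance \cite{HS}, on variance bounds by conditioning on blocks \cite{XY}, and on the two-sided rotations of Mermin--Wagner arguments \cite{Pf}.

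\paragraph{Scope and limitations}
We consider one chemical species and do not optimise the dependence of constants on $\nu$. For the canonical ensemble we do not determine the exact Arrhenius exponent. We study stability only: a truncated expansion may describe heavily thinned structures poorly, and that approximation error is a separate question. There are no numerical experiments.

\paragraph{Outline}
Section~\ref{sec:setup} defines the stability constants and the two data models. Section~\ref{sec:results} gives the threshold, the stability law, the result for the canonical ensemble and the finite-sample bounds. The longer proofs are in the appendices.

\section{Background and Problem Formulation}\label{sec:setup}

\subsection{Many-body interatomic potentials}

Fix a dimension $d\ge2$, a maximal correlation order $\nu\ge1$ and a cutoff $r>0$. Let $\Omega$ be $\mathbb R^d$, or a flat torus whose nonzero periods are longer than $8r$. Small subsets of a torus are identified with their lifts. A \emph{configuration} is a finite set $\R=\{x_1,\dots,x_n\}\subset\Omega$. A \emph{cluster} is a set of $2$ to $\nu+1$ points of diameter less than $r$. We write $x_S=\{x_j:j\in S\}$, $r_{ij}=|x_i-x_j|$ and $\nabla_i=\nabla_{x_i}$, and $B(x,t)$ is an open ball.

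Let $\U$ be the space of real functions $u$ on finite subsets of $\mathbb R^d$ that vanish except on clusters, are invariant under the Euclidean group, and, on tuples of distinct points, are bounded and $C^1$ with bounded gradient. One element of $\U$ thus holds the terms of all body orders. Its energy and forces are
\[
 E(u;\R)=\sum_{c\subset\R}u(c),\qquad F_i(u;\R)=-\nabla_iE(u;\R).
\]
The atomic cluster expansion takes this form once its self-interactions are regrouped, with $r$ equal to twice the site cutoff.

\subsection{Parameter estimation}

The least-squares loss depends only on the difference $u$ between a candidate and the reference potential. For a random configuration its two parts are
\[
 \mathcal L_{\rm E}(u)=\E|E(u;\R)|^2,\qquad \mathcal L_{\rm F}(u)=\E\sum_i|F_i(u;\R)|^2 .
\]
If each cluster could be observed separately, one would minimise instead
\begin{equation}\label{eq:norms}
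 \|u\|_0^2=\E\sum_i\sum_{c\ni x_i}|u(c)|^2,\qquad
 \|u\|_1^2=\E\sum_i\sum_{c\ni x_i}|\nabla_iu(c)|^2,
\end{equation}
where $c\subset\R$. These are the $L^2$ norm and the $H^1$ seminorm weighted by the cluster distribution of the data. The \emph{stability constants} are
\[
 \gE=\inf_{u\in\U}\frac{\mathcal L_{\rm E}(u)}{\|u\|_0^2},\qquad
 \gF=\inf_{u\in\U}\frac{\mathcal L_{\rm F}(u)}{\|u\|_1^2},
\]
the infima being over nonzero denominators. A lower bound on them applies to every model class contained in $\U$, however it is parametrised. In the model of \cite{THOQ} the corresponding ratios are at least one.

\subsection{Statistical models}

\begin{assm}[Rattled and thinned structures]\label{A}
The \emph{host} consists of distinct sites $y_1,\dots,y_n\in\Omega$. At most $K$ sites lie within distance $2r$ of any site, where $K\ge\nu$ is an integer. Let $0<q\le1/4$ and $0\le\sigma\le r/2$. The vacancy fraction $1-p$ is drawn from a distribution $\mu$ on $[q,2q]$. Given $p$, all the following variables are independent: $\eta_j$ is Bernoulli$(p)$, and $x_j$ is uniform on $B(y_j,\sigma)$, with $x_j=y_j$ if $\sigma=0$. The configuration is $\R=\{x_j:\eta_j=1\}$.
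\end{assm}

The host is otherwise arbitrary. It may be a crystal, a molecule or a molecular dynamics snapshot, and a random host is handled by conditioning. In \eqref{eq:lambda}, $\kappa$ is binomial$(K,p)$ given $p$.

\begin{assm}[Canonical ensemble]\label{B}
Put $\ell=(3\nu+6)r$, and let $\Omega$ be a torus whose nonzero periods are longer than $4\ell$. The positions of $n$ atoms have a density proportional to $e^{-\beta H}$, where $\beta>0$ and $H(\R)=\sum_{c\subset\R,\,|c|\ge2}h(c)$. The function $h$ is translation invariant, $C^2$ on tuples of distinct points, and zero on sets of diameter at least $r$. Fix $\delta\in(0,r]$. An atom is \emph{regular} if the atoms within distance $\ell+r$ of it are $\delta$-separated. The sums over $i$ in \eqref{eq:norms} are restricted to regular atoms.
\end{assm}

The energy $H$ may have any body order and may be singular at collisions. Nothing is assumed about its phase.

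\begin{rem}[Regular atoms are typical]
Suppose that $H\ge\sum_{i<j}\varphi(r_{ij})-Cn$, where $\varphi\ge0$ is nonincreasing and $t^d\varphi(t)\to\infty$ as $t\to0$. Fix $\beta$ and the density. Placing the atoms one by one, each at least a fixed distance from the earlier ones, gives $\int e^{-\beta H}\ge|\Omega|^ne^{-Cn}$. Since relative entropy is nonnegative, $\E H\le Cn$. The expected number of pairs closer than $\delta$ is thus at most $Cn/\varphi(\delta)$. An irregular atom either belongs to such a pair or is one of $O(\delta^{-d})$ separated atoms near one. Hence the expected fraction of irregular atoms tends to zero with $\delta$, uniformly in $n$.
\end{rem}

\section{Theoretical results}\label{sec:results}

Unless stated otherwise, the constants in $\lesssim$ and $\asymp$ depend only on $d$ and $\nu$.

\subsection{Identifiability}

For a set $S$ of labels, let $D_S(x)=\sum_{T\supset S}u(x_T)$. This vanishes if $|S|>\nu+1$ or if $x_S$ has diameter at least $r$, and it equals $u(x_S)$ if $|S|=\nu+1$. We write $x\setminus I$ for the configuration without the atoms in $I$.

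\begin{lemma}[Differencing]
For $u\in\U$ and $i\in S$,
\begin{gather}
 D_S(x)=\sum_{I\subset S}(-1)^{|I|}E(u;x\setminus I),\qquad
 \nabla_iD_S(x)=-\sum_{I\subset S\setminus i}(-1)^{|I|}F_i(u;x\setminus I),\label{eq:diff}\\
 u(x_S)=\sum_{T\supset S}(-1)^{|T\setminus S|}D_T(x).\label{eq:mobius}
\end{gather}
Suppose that $S=\{i,j_1,\dots,j_\nu\}$, $x_S\subset B(x_i,r)$ and $\Theta\in SO(d)$. Let $x^{(k)}$ be obtained by rotating the atoms $j_1,\dots,j_k$ about $x_i$ by $\Theta$. If the atoms remain distinct, then
\begin{equation}\label{eq:rot}
 (\Theta-\mathrm{Id})\nabla_iu(x_S)=\sum_{k=1}^\nu\Bigl[\nabla_iD_{S\setminus j_k}(x^{(k)})-\nabla_iD_{S\setminus j_k}(x^{(k-1)})\Bigr].
\end{equation}
\end{lemma}

\begin{proof}
Identities \eqref{eq:diff} and \eqref{eq:mobius} are inclusion--exclusion. If $|S|=\nu+1$, the only term of $D_{S\setminus j}$ that depends on $x_j$ is $u(x_S)$. The sum in \eqref{eq:rot} therefore telescopes to $\nabla_iu(x_S^{(\nu)})-\nabla_iu(x_S)$. Rotation invariance gives $\nabla_iu(x_S^{(\nu)})=\Theta\nabla_iu(x_S)$.
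\end{proof}

By itself, \eqref{eq:diff} needs $\nu$ vacancies to reach the gradient of the top order. Identity \eqref{eq:rot} replaces one of them by a small displacement. No further vacancy can be saved.

\begin{theorem}[Vacancy threshold]\label{thm:threshold}\leavevmode
\begin{enumerate}[(i)]
\item Let $\R$ be a configuration and $u\in\U$. Suppose the forces of $u$ vanish in a neighbourhood of every configuration obtained from $\R$ by removing at most $\nu-1$ atoms. Then $\nabla u(c)=0$ for every cluster $c\subset\R$.
\item Let $m\ge\nu\ge2$, $0<r_1<r_2\le r/2$ and $\phi\in C_c^1(0,r_1)$. There is $u\in\U$ with pair term $\phi$ whose energy and forces vanish on every configuration with the following properties: no interatomic distance lies in $[r_1,r_2]$, and each atom has between $m-\nu+2$ and $m$ other atoms within distance $r_1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By \eqref{eq:diff}, $\nabla_iD_S=0$ near $\R$ whenever $i\in S$ and $|S|\le\nu$. For a cluster with $|S|=\nu+1$, identity \eqref{eq:rot} shows that $\nabla_iD_S=\nabla_iu(x_S)$ is fixed by all small rotations. It is therefore zero, since $d\ge2$. Now differentiate \eqref{eq:mobius}.

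(ii) Take a smooth $\chi$ equal to $1$ on $[0,r_1]$ and to $0$ on $[r_2,\infty)$. Put $P(t)=\prod_{l=1}^{\nu-1}(1-t/(m-l))$ and
\[
 E=\frac12\sum_i\sum_{j\ne i}\phi(r_{ij})\,P\Bigl(\sum_{k\ne i,j}\chi(r_{ik})\Bigr).
\]
Expand $P$ and group the terms by the set of atoms involved. Each such set has at most $\nu+1$ atoms and diameter less than $2r_2$. This defines $u\in\U$, with pair term $P(0)\phi=\phi$. On the stated configurations, the argument of $P$ lies in $\{m-\nu+1,\dots,m-1\}$ whenever $\phi(r_{ij})\ne0$. Thus $E=0$ there. These configurations form an open set, so the forces vanish too.
\end{proof}

Part (ii) applies to every Bravais lattice in which a site has at least $\nu$ neighbours closer than $r/2$. Small vibrations, small strains and up to $\nu-2$ vacancies around each atom leave the pair term arbitrary at the bond lengths present in the data. Since the labels coincide, this holds for any learning method.

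\begin{rem}[A single body order]
Restricting the model to one order does not help. In the face-centred cubic lattice, let $\chi_1,\chi_2$ be smooth indicators of the first two shells, which hold $12$ and $6$ atoms. Let $\phi$ be supported near the first shell. The pure three-body energy
$\sum_{i,j,k\text{ distinct}}\phi(r_{ij})[6\chi_1(r_{ik})-11\chi_2(r_{ik})]$
vanishes on every slightly rattled perfect crystal. On three consecutive atoms of a close-packed row, however, its potential equals $6\phi(r_{12})+6\phi(r_{23})$. The independence assumption of \cite{THOQ} therefore cannot simply be dropped.
\end{rem}

\subsection{Population geometry of rattled and thinned structures}

Call a lattice $\Gamma\subset\mathbb R^d$ \emph{generic} if $y,y'\in\Gamma$ and $|y|=|y'|$ imply $y'=\pm y$. Almost every lattice is generic, because the condition excludes countably many polynomial equations on a basis.

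\begin{theorem}[Stability law]\label{thm:law}
Let Assumption~\ref{A} hold.
\begin{enumerate}[(i)]
\item There is $c=c(d,\nu)>0$ such that
\[
 \gE\ge c\,q^2\lambda,\qquad \gF\ge c\,(q+\sigma^2/r^2)\,\lambda .
\]
\item For each generic lattice $\Gamma$ there are $r_0$ and $C$, depending only on $\Gamma$ and $\nu$, with the following property. Let $r\ge r_0$, let the host be a periodic supercell of $\Gamma$, and let $K=\#\{y\in\Gamma:|y|\le2r\}$. There is $\sigma_0=\sigma_0(\Gamma,\nu,r)>0$ such that, for all $\sigma\le\sigma_0$ and all $q$ and $\mu$,
\[
 \gE\le C\,q^2\lambda,\qquad \gF\le C\,(q+\sigma^2/r^2)\,\lambda .
\]
\end{enumerate}
\end{theorem}

Part (ii) is proved in Appendix~\ref{app:sharp}. Part (i) rests on three lemmas. For a polynomial $b$ with values in a Hilbert space, put
\[
 \N_p(b)=\sum_{l\ge0}(q/K)^l\,\|b^{(l)}(p)\|^2 .
\]

\begin{lemma}[The Christoffel function]\label{lem:chr}
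We have $\lambda\asymp\min\E\N_p(b)$, where the minimum is over real polynomials of degree at most $\nu-1$ with $b(0)=1$. Consequently $\lambda\|b(0)\|^2\lesssim\E\N_p(b)$ for every Hilbert-valued polynomial of degree at most $\nu-1$.
\end{lemma}

\begin{proof}
Put $b(p)=\E[P(\kappa)\mid p]$. The map $P\mapsto b$ sends $\binom\kappa l$ to $\binom Klp^l$. It is thus a bijection of the polynomials of degree at most $\nu-1$, and $b(0)=P(0)$. Write $\kappa$ as a sum of $K$ Bernoulli variables $\eta_j$, and expand $P(\kappa)$ in the orthogonal products $\prod_{j\in S}(\eta_j-p)$. By symmetry and Taylor's formula for $b$, each coefficient with $|S|=l$ equals $b^{(l)}(p)/(l!\binom Kl)$. Hence
\[
 \E[P(\kappa)^2\mid p]=\sum_{l=0}^{\nu-1}\frac{(p(1-p))^l}{(l!)^2\binom Kl}\,b^{(l)}(p)^2\asymp\N_p(b).
\]
For the last assertion, apply the first to each coordinate of $b$ in an orthonormal basis.
\end{proof}

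For a vector-valued function $f$ of the positions, let $\Var f=\E|f-\E f|^2$, and define the Hilbert norm
\[
 [f]^2=q\,\E|f|^2+\Var f .
\]
Conditional expectations do not increase it. We write $\eta_S=\prod_{j\in S}\eta_j$.

\begin{lemma}[Separating the body orders]\label{lem:sep}
Let $k\in\{1,2\}$ and $G=\sum_S\eta_Sf_S$, where $f_S$ is a bounded vector-valued function of $(x_j)_{j\in S}$. Suppose that $f_S=0$ unless $k\le|S|\le k+\nu-1$ and the sites of $S$ are pairwise within distance $2r$. Then
\[
 q^{k-1}\lambda\sum_S[f_S]^2\lesssim\E|G|^2 .
\]
\end{lemma}

\begin{proof}
For $T\ne\emptyset$ define the effective interaction
\[
 g_T(p)=\sum_{S\supset T}p^{|S\setminus T|}\,\E[f_S\mid (x_j)_{j\in T}].
\]
It is a polynomial in $p$ with $g_T(0)=f_T$. We measure its values in the norm $[\cdot]$.

\emph{Step 1: the data control $g_T(p)$.} Condition on $p$. Let $\E_j$ integrate out $(\eta_j,x_j)$, and put $Q_j=\mathrm{Id}-\E_j$. The Hoeffding components $G_T=\prod_{j\in T}Q_j\prod_{j\notin T}\E_j\,G$ are orthogonal and sum to $G$, and
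\[
 G_T=\Bigl(\prod_{j\in T}Q_j\Bigr)(\eta_Tg_T).
\]
If a function $g$ vanishes on $\{\eta_j=0\}$, then $|\E_jg|^2\le p\,\E_j|g|^2$, so $\E|Q_jg|^2\ge q\,\E|g|^2$. The other operators $Q_{j'}$ preserve this vanishing. Hence, for each $j\in T$,
\[
 \E|G_T|^2\ge q^{|T|-1}\E|Q_j(\eta_Tg_T)|^2
 =q^{|T|-1}p^{|T|}\bigl((1-p)\,\E|g_T|^2+p\,\E|Q_jg_T|^2\bigr).
\]
Average over $j\in T$, and use the Efron--Stein inequality $\Var g\le\sum_j\E|Q_jg|^2$ \cite{ES}. Since $p\ge1/2$, we obtain
\begin{equation}\label{eq:step1}
 \sum_{T\ne\emptyset}q^{|T|-1}[g_T(p)]^2\lesssim\E[|G|^2\mid p].
\end{equation}

\emph{Step 2: they also control its derivatives in $p$.} Termwise differentiation gives
\[
 g_S^{(l)}(p)=l!\sum_{T\supset S,\ |T\setminus S|=l}\E[g_T(p)\mid(x_j)_{j\in S}],
\]
with $p$ still fixed. At most $K^l$ terms are nonzero, so $[g_S^{(l)}(p)]^2\lesssim K^l\sum_T[g_T(p)]^2$, the sum being over the same sets $T$. Each $T$ has at most $2^{\nu+1}$ subsets. Thus \eqref{eq:step1} yields
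\begin{equation}\label{eq:step2}
 \sum_{S\ne\emptyset}q^{|S|-1}\N_p(g_S)\lesssim\E[|G|^2\mid p].
\end{equation}

\emph{Step 3: extrapolation to $p=0$.} For $k\le|S|\le k+\nu-1$, the polynomial $b_S(p)=(1-p)^{|S|-k}g_S(p)$ has degree at most $\nu-1$, and $b_S(0)=f_S$. By the Leibniz rule, each factor $1-p$ multiplies $\N_p$ by at most a constant times $q^2+q/K\le2q$. Hence $q^{k-1}\N_p(b_S)\lesssim q^{|S|-1}\N_p(g_S)$. Average over $p$, apply Lemma~\ref{lem:chr} to each $b_S$, and sum using \eqref{eq:step2}.
\end{proof}

\begin{lemma}[An equivariant vector must fluctuate]\label{lem:equi}
Let $0<\sigma\le r/2$ and $k\le\nu$. Let $z_1,\dots,z_k$ be independent and uniform on the balls $B(a_j,\sigma)$, where $|a_j|\le3r$. If $f:(\mathbb R^d)^k\to\mathbb R^d$ is bounded and $f(\Theta z)=\Theta f(z)$ for all $\Theta\in SO(d)$, then
$(\sigma/r)^2\,\E|f|^2\lesssim\Var f$.
\end{lemma}

\begin{proof}
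Let $\bar f=\E f$. Let $\Theta$ be the rotation by the angle $\theta=\sigma/(6d\nu r)$ in a plane containing $\bar f$. The event that $|z_j-a_j|<\sigma-3r\theta$ for all $j$ has probability at least $(1-1/(2d\nu))^{d\nu}\ge1/2$. The rotation maps this event into $\prod_jB(a_j,\sigma)$ and preserves volume. Square the identity
\[
 (\Theta-\mathrm{Id})\bar f=\bigl(f(\Theta z)-\bar f\bigr)-\Theta\bigl(f(z)-\bar f\bigr)
\]
and integrate over the event. This gives $4\sin^2(\theta/2)|\bar f|^2\le8\Var f$. Finally, $\E|f|^2=|\bar f|^2+\Var f$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}(i)]
For energies, apply Lemma~\ref{lem:sep} with $k=2$ and $f_S=u(x_S)$, and use $[f_S]^2\ge q\,\E|f_S|^2$.

For forces, fix a site $i$ and condition on $x_i$. If $\eta_i=1$, then $-F_i=\sum_{S\not\ni i}\eta_Sf_S$ with $f_S=\nabla_iu(x_{S\cup i})$. Each $f_S$ is equivariant in the vectors $x_j-x_i$. Lemma~\ref{lem:equi} therefore gives $[f_S]^2\gtrsim(q+\sigma^2/r^2)\E|f_S|^2$; for $\sigma=0$ this is immediate. Apply Lemma~\ref{lem:sep} with $k=1$. Given $p$, the variable $\eta_i$ is independent of the others and equals one with probability at least $1/2$. Hence
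\begin{equation}\label{eq:site}
 c\,(q+\sigma^2/r^2)\,\lambda\;\E\Bigl[\eta_i\sum_{c'\ni x_i}|\nabla_iu(c')|^2\Bigr]\le\E\bigl[\eta_i|F_i|^2\bigr].
\end{equation}
Summing over $i$ completes the proof.
\end{proof}

We can now compute the price of averaging.

\begin{corollary}[Dependence on the number of neighbours]\leavevmode
\begin{enumerate}[(i)]
\item If $qK\le1$, then $\lambda\asymp(q/K)^{\nu-1}$ for every $\mu$.
\item Let $qK\ge1$ and $1\le J\le\nu$. If $\mu$ is uniform on the $J$ values $q(1+j/J)$, $0\le j<J$, then
\[
 \lambda\asymp q^{2(\nu-1)}(qK)^{-\lfloor(\nu-1)/J\rfloor}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
We use Lemma~\ref{lem:chr}. For (i), Taylor's formula at $p$ gives $b(0)^2\lesssim(K/q)^{\nu-1}\N_p(b)$. The polynomial $b=(1-p)^{\nu-1}$ attains this up to a constant, because $q^2\le q/K$.

For (ii), put $a(t)=b(1-qt)$, $t_j=1+j/J$ and $L=\lfloor(\nu-1)/J\rfloor$. Then $b(0)=a(1/q)$ and
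\[
 \E\N_p(b)=\frac1J\sum_j\sum_l(qK)^{-l}a^{(l)}(t_j)^2 .
\]
Since $J(L+1)\ge\nu$, Hermite interpolation bounds the coefficients of $a$ by the values $a^{(l)}(t_j)$ with $l\le L$. Thus $b(0)^2\lesssim q^{-2(\nu-1)}(qK)^L\,\E\N_p(b)$. Conversely, $a(t)=t^{\nu-1-JL}\prod_j(t-t_j)^L$ gives $\E\N_p(b)\lesssim(qK)^{-L}$ and $a(1/q)\ge(2q)^{-(\nu-1)}$.
\end{proof}

For a four-body model and fixed $q$, one vacancy fraction costs a factor $K^2$, two cost a factor $K$, and three cost only a constant.

\begin{rem}[Transfer to other structures]
Cut any subset out of the host, such as a slab or a particle, and rattle it with amplitude $\sigma$. Each of its clusters survives the thinning with probability at least $2^{-\nu-1}$. By Cauchy--Schwarz, the expected squared force error on the new structure is $\lesssim K^\nu\|u\|_1^2\le K^\nu\gF^{-1}\mathcal L_{\rm F}(u)$. Theorem~\ref{thm:threshold}(ii), tested on a dimer, shows that no such bound holds below the vacancy threshold.
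\end{rem}

\subsection{Population geometry of the canonical ensemble}

Under Assumption~\ref{B} there are $\Delta_\pm\ge0$ and $v_0>0$, depending only on $d,h,r,\delta$, such that every $\delta/2$-separated configuration has two properties. First, removing an atom raises $H$ by at most $\Delta_-$. Second, every ball of radius $r$ contains a set of volume $v_0$ on which inserting an atom raises $H$ by at most $\Delta_+$. Both follow from compactness; for the second, take the points that are not too close to any atom. Thus $\Delta=\Delta_-+\Delta_+$ bounds the cost of a vacancy--interstitial pair, and
\[
 q_\beta=e^{-\beta\Delta}
\]
plays the role of the vacancy fraction.

\begin{theorem}[Equilibrium data]\label{thm:gibbs}
Let Assumption~\ref{B} hold.
\begin{enumerate}[(i)]
\item There is $c>0$, depending only on $d,\nu,h,r,\delta$, such that for all $\beta$, $n$ and $\Omega$,
\[
 \gE\ge c\,q_\beta^{\nu+1},\qquad \gF\ge\frac{c}{1+\beta}\,q_\beta^{\nu-1}.
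\]
\item Fix $n$ and $\Omega$, and let $m\ge\nu\ge2$ and $\delta<r_1<r_2\le r/2$. Suppose that $H\to\infty$ at collisions. Suppose also that, in every minimiser of $H$, no distance lies in $[0,\delta]\cup[r_1,r_2]$ and each atom has exactly $m$ others within distance $r_1$. Then there are $a,C>0$ such that $\gE+\gF\le Ce^{-a\beta}$ for all large $\beta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is proved in Appendix~\ref{app:gibbs}. For (ii), the set of minimisers is compact, so for some $r_1'<r_1$ they have no distance in $[r_1',r_2]$. Let $\mathcal O$ be the open set of configurations with this property and the stated ones. On its compact complement, $H\ge\min H+2a$ for some $a>0$. The set $\{H<\min H+a\}$ has positive volume, so $\mathbb P(\mathcal O^c)\le Ce^{-a\beta}$.

Take $u$ from Theorem~\ref{thm:threshold}(ii), with $\phi(t)=t$ on $[\delta,r_1']$. Its energy and forces are bounded and vanish on $\mathcal O$. All atoms are regular on $\mathcal O$, so $\|u\|_0^2\ge\delta^2\mathbb P(\mathcal O)$ and $\|u\|_1^2\ge\mathbb P(\mathcal O)$.
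\end{proof}

The powers of $q_\beta$ in (i) are those that Theorem~\ref{thm:law} gives for dilute vacancies, with the temperature in place of $\sigma^2$.

The hypothesis of (ii) describes a ground state of fixed coordination. For an example, take a lattice supercell with the stated properties and $\chi$ as above. Up to a constant, set
$H=\sum_i(\sum_{j\ne i}\chi(r_{ij})-m)^2+\sum_{i<j}\varphi(r_{ij})$.
Here $\varphi\ge0$ is smooth, diverges at $0$, is positive on $(0,\delta]\cup[r_1,r_2]$, and vanishes at the lattice distances and beyond $r$. The minimum is zero, so every minimiser has the required properties.

\subsection{Finite-sample recovery}

Let $U_M\subset\U$ be a subspace of dimension $M$. Fix in advance a Hilbert norm $\|\cdot\|_*$ on it such that $|\nabla_iu(c)|\le\|u\|_*$ for every cluster and each of its atoms.

Let $\R_1,\dots,\R_N$ be independent configurations; $N=1$ is allowed. Either they all follow Assumption~\ref{B}, or they follow Assumption~\ref{A} with a common host and prescribed vacancy fractions in $[q,2q]$. In the latter case $\lambda$ is computed from the empirical distribution of these fractions. Let $\gamma$ be the lower bound for $\gF$ in Theorem~\ref{thm:gibbs}(i) or Theorem~\ref{thm:law}(i), with $c$ so small that $\gamma\le1$. Define
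\[
 \mathcal F(u)=\sum_{\alpha=1}^N\sum_i|F_i(u;\R_\alpha)|^2,\qquad
 \mathcal D(u)=\sum_{\alpha=1}^N\sum_i\sum_{x_i\in c\subset\R_\alpha}|\nabla_iu(c)|^2 .
\]
Under Assumption~\ref{B}, only regular atoms enter $\mathcal D$. Thus $\mathcal F$ is the actual force loss, and $\mathcal D$ is the loss from observing the same clusters one at a time.

\begin{theorem}[Forces]\label{thm:finite}
Let $\epsilon\in(0,1)$. With probability at least $1-\epsilon$,
\begin{equation}\label{eq:finite}
 \gamma\,\mathcal D(u)\le3\mathcal F(u)+C\log(M/\epsilon)\,\|u\|_*^2\qquad\text{for all }u\in U_M .
\end{equation}
The constant $C$ depends only on $\nu$ and $K$ under Assumption~\ref{A}, and only on $d,\nu,r/\delta$ under Assumption~\ref{B}.
\end{theorem}

The proof is in Appendix~\ref{app:finite}. To read the theorem as a sample-size condition, let $n_{\rm tot}$ be the total number of atoms. Put $\Lambda=n_{\rm tot}\sup_{u\in U_M\setminus0}\|u\|_*^2/\mathcal D(u)$. This quantity depends on the positions but not on the labels, and it plays the role of the variation for direct cluster observations. If \eqref{eq:finite} holds and
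\[
 n_{\rm tot}\ge2C\gamma^{-1}\Lambda\log(M/\epsilon),
\]
then $\gamma\mathcal D\le6\mathcal F$ on $U_M$. The least-squares fit $\widehat V\in U_M$ to arbitrary force labels $F^{\rm ref}$ is then unique. Since its forces are an orthogonal projection of the labels,
\[
 \mathcal D(\widehat V-W)\le\frac6\gamma\sum_{\alpha,i}\bigl|F_i(W;\R_\alpha)-F^{\rm ref}_{\alpha,i}\bigr|^2\qquad\text{for every }W\in U_M .
\]

For energies of thinned structures, the variation does not enter at all.

\begin{proposition}[Energies]
Let $\R_1,\dots,\R_N$ be independent draws from Assumption~\ref{A}, with $\sigma=0$ and with $\mu$ uniform on at most $\nu$ values. There is $C=C(\nu)$ such that, if $\epsilon\in(0,1)$ and $N\ge Cq^{-\nu-1}(M+\log(2/\epsilon))$, then with probability at least $1-\epsilon$,
\[
 q^2\lambda\,\|u\|_0^2\lesssim\frac1N\sum_\alpha|E(u;\R_\alpha)|^2\qquad\text{for all }u\in U_M .
\]
\end{proposition}

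\begin{proof}
A polynomial $f$ of degree $k$ in i.i.d.\ bits, each value of which has probability at least $q$, satisfies $\E f^4\le(9/q)^k(\E f^2)^2$ \cite[Theorem 10.21]{OD}. Given $p$, the energy is such a polynomial with $k\le\nu+1$. Averaging over $p$ gives $\E|E(u)|^4\le\tau\,\mathcal L_{\rm E}(u)^2$, where $\tau=\nu(9/q)^{\nu+1}$.

Now let $X$ be any random vector in $\mathbb R^M$ with $\E(a\cdot X)^4\le\tau(\E(a\cdot X)^2)^2$ for all $a$. By \cite[Theorem 1.1]{Ol}, the empirical second-moment matrix of $N\ge C_0\tau(M+\log(2/\epsilon))$ independent copies dominates $\frac12\E XX^\top$ with probability at least $1-\epsilon$, where $C_0$ is absolute. Apply this to the energies of a basis of $U_M$, and use Theorem~\ref{thm:law}(i).
\end{proof}

With $q=1/4$ and $\nu$ equally spaced vacancy fractions, of order $M$ total energies therefore control all body orders at the clusters of the host. The constants depend on neither $K$ nor $n$.

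\section{Conclusion and Future Work}

When clusters come from actual configurations, sampling a cluster often does not ensure that its potential is determined. The number of surrounding atoms must also vary. For rattled and thinned structures, the Christoffel function \eqref{eq:lambda} measures the required variation sharply in the worst case, and $\nu$ vacancy fractions remove the dependence on the number of neighbours. Equilibrium sampling supplies this variation at every temperature, but in a solid it may do so at an exponentially small rate.

Three questions remain open. The first is the exact Arrhenius exponent of a given crystal. The second is the best vacancy fraction once the approximation error on thinned structures is taken into account. The third is how far chemical substitutions can replace vacancies in systems with several species.

\appendix

\section{Proof of the upper bounds (Theorem~\ref{thm:law}(ii))}\label{app:sharp}

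In this appendix constants depend on $\Gamma$ and $\nu$, and atoms are labelled by their sites.

\emph{Step 1: from lattice energies to potentials.}
Consider an expression $\sum_S\eta_S\psi_S$, where $S$ runs over the clusters of sites and $\psi_S$ is an affine function of the distances between the atoms of $S$. Suppose that the family $(\psi_S)$ is invariant under lattice translations and under $y\mapsto-y$. We claim that there is $u\in\U$ with $u(x_S)=\psi_S$ whenever all displacements are less than $2\sigma_0$. Here $\psi_S=0$ if $S$ is not a cluster, and $\sigma_0$ depends only on $\Gamma,\nu,r$.

Let $(0,a_1,\dots,a_k)$ and $(0,a_1',\dots,a_k')$ be tuples of distinct lattice points with the same distance matrix. By genericity, $a_j'=\pm a_j$. If two of the signs differed, then $a_i+a_j=\pm(a_i-a_j)$, which forces $a_i=0$ or $a_j=0$. Hence the distance matrix determines a lattice tuple up to translation and inversion, and therefore determines $\psi_S$.

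The distance matrices of lattice tuples form a locally finite set. Around each matrix that comes from a cluster, multiply the corresponding affine function by a smooth radial bump equal to one near that matrix. Take the bumps of one radius, so small that their supports are disjoint and involve only distances less than $r$. The sum is a permutation-invariant function of the distance matrix, and it is the required $u$.

\emph{Step 2: the extremal polynomial.}
For $r\ge r_0$, choose $v,w\in\Gamma$ with $r/4\le|v|<r/2$ and $0<|w|<|v|$. Put
\[
 A=\{a\in\Gamma:|a|<|v|\}\setminus\{0,\pm w\}.
\]
If $r_0$ is large, then $|A|\ge\nu$ and $|A|\asymp K$. By Lemma~\ref{lem:chr}, replacing $K$ by $|A|$ changes $\lambda$ by a bounded factor. So there is $P$ of degree at most $\nu-1$, with $P(0)=1$, such that
\[
 P_y=P\Bigl(\sum_{a\in A}\eta_{y+a}\Bigr)\qquad\text{satisfies}\qquad\E P_y^2\lesssim\lambda .
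\]
As a multilinear polynomial in $\eta$, $P_y$ has degree at most $\nu-1$ and constant term one.

\emph{Step 3: forces.}
Put $s_{jk}=\eta_j\eta_k|x_j-x_k|$ and
\[
 \Phi_y=s_{y,y+v}+s_{y,y-v}-s_{y+v,y-v}.
\]
By Step 1, $\sum_yP_y\Phi_y$ is the energy of some $u\in\U$. On each of the $n$ pairs $\{y+v,y-v\}$, the value of $u$ is minus the distance. Hence $\|u\|_1^2\ge n/2$.

If its three atoms are present and undisplaced, $\Phi_y$ has zero gradient, because they are collinear. After rattling, the gradient is $O(\sigma/r)$. Given $p$, one of the three atoms is missing with probability at most $6q$, and the gradient is always bounded. Thus $\E[|\nabla\Phi_y|^2\mid p]\lesssim q+\sigma^2/r^2$.

The factor $P_y$ does not depend on the positions, and it is independent of $\Phi_y$ given $p$. Each atom occurs in three of the $\Phi_y$. Therefore
\[
 \mathcal L_{\rm F}(u)\le3\sum_y\E\bigl[P_y^2|\nabla\Phi_y|^2\bigr]\lesssim n\,(q+\sigma^2/r^2)\,\lambda .
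\]

\emph{Step 4: energies.}
Put $\Psi_y=(\eta_{y+v}-\eta_{y+w})(\eta_{y-v}-\eta_{y-w})$. By Step 1, $\sum_yP_y\Psi_y$ is the energy of some $u\in\U$. It equals one on each pair $\{y+v,y-v\}$, since the other pairs in $\Psi_y$ are shorter. Hence $\|u\|_0^2\ge n/2$.

Given $p$, expand in the orthogonal products $\prod_{j\in S}(\eta_j-p)$. The function $\Psi_y$ is unchanged when every $\eta_j$ is replaced by $\eta_j-p$. So each set $S$ that occurs in $P_y\Psi_y$ contains $y+v$ or $y+w$, and has at most $\nu+1$ elements. A given $S$ thus occurs for at most $2(\nu+1)$ sites $y$, and
\[
 \E[E(u)^2\mid p]\le2(\nu+1)\sum_y\E[P_y^2\mid p]\,\bigl(2p(1-p)\bigr)^2 .
\]
It follows that $\mathcal L_{\rm E}(u)\lesssim nq^2\lambda$. The forces of this $u$ vanish on the data, so adding force labels cannot improve the bound. \qed

\section{Proof for the canonical ensemble (Theorem~\ref{thm:gibbs}(i))}\label{app:gibbs}

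In this appendix constants depend on $d,\nu,h,r,\delta$.

Choose a maximal $r$-separated set of centres $o\in\Omega$, and partition $\Omega$ into measurable cells $C_o\subset B(o,r)$. The \emph{block} of $o$ is $B_o=B(o,\ell)$. A greedy colouring splits the centres into at most $C(d,\nu)$ classes, such that the blocks in a class are at distance at least $r$ from each other.

Let $\E_o$ and $\Var_o$ be conditional on which atoms lie in $B_o$ and on the positions of all other atoms. For a class, let $\mathcal G$ record which atoms lie in each of its blocks, and the positions of the remaining atoms. No term of $H$ meets two of these blocks. Given $\mathcal G$, the contents of the blocks are therefore independent, with the laws described by $\E_o$.

Let $A_o$ be the event that the atoms in $B_o$ are $\delta$-separated. It occurs whenever $C_o$ contains a regular atom. On $A_o$, the number $n_o$ of atoms in $B_o$ is at most a constant $n_*=n_*(d,\nu,r/\delta)$.

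\begin{lemma}[One block]
On $\{n_o\le n_*\}$, for every $u\in\U$,
\begin{align}
 q_\beta^{\nu+1}\,\E_o\Bigl[\one_{A_o}\sum_{x_i\in C_o}\sum_{c\ni x_i}|u(c)|^2\Bigr]&\lesssim\Var_oE(u),\label{eq:blockE}\\
 \frac{q_\beta^{\nu-1}}{1+\beta}\,\E_o\Bigl[\one_{A_o}\sum_{x_i\in C_o}\sum_{c\ni x_i}|\nabla_iu(c)|^2\Bigr]&\lesssim\E_o\sum_{x_i\in C_o}|F_i(u)|^2 .\label{eq:blockF}
\end{align}
\end{lemma}

\begin{proof}
The positions $x\in B_o^{n_o}$ of the atoms in the block have a conditional density $\pi\propto e^{-\beta H}$. Every sum over their labels has a bounded number of terms. For $i\in S$ and $|S|\le\nu+1$, let $A_{i,S}$ be the set of $\delta/2$-separated $x$ with $x_i\in C_o$ and $x_S\subset B(x_i,r)$.

\emph{Step 1: vacancies by relocation.}
Fix a unit vector $e$. Assign to each $j\in S$ its own ball among $B(o+(3l+1)re,r)$, $1\le l\le\nu+1$. These balls are at distance at least $r$ from each other, from $B(o,2r)$, and from the complement of $B_o$.

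For $x\in A_{i,S}$, draw independent points $w_j$, $j\in S$. Here $w_j$ is uniform on the part of its ball where inserting an atom into $x$ costs at most $\Delta_+$; this part has volume at least $v_0$. For $I\subset S$, let $x^I$ be obtained by moving $x_j$ to $w_j$ for all $j\in I$.

The insertions interact neither with each other nor with the removals. Hence $\pi(x)\le q_\beta^{-|I|}\pi(x^I)$. For measurable $g\ge0$, averaging also over $w$, we get
\begin{equation}\label{eq:reloc}
 \E_o[\one_{A_{i,S}}g(x^I)]\le(v_0q_\beta)^{-|I|}\int_{B_o^{n_o}}\int_{B_o^{|I|}}(\pi g)(x^I)\,dw_I\,dx
 =\Bigl(\frac{|B_o|}{v_0q_\beta}\Bigr)^{|I|}\E_og .
\end{equation}

Both identities in \eqref{eq:diff} remain true with $x^I$ in place of $x\setminus I$, provided $|S|\ge2$ in the first. Indeed, terms that miss a label of $S$ cancel in the alternating sum. Terms that contain all labels of $S$ vanish unless $I=\emptyset$, because their diameter is at least $r$. A constant may also be subtracted from $E$ in the first identity. Apply \eqref{eq:reloc} with $g=|E-\E_oE|^2$ and with $g=\one_{\{x_i\in C_o\}}|F_i|^2$. This gives
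\begin{align}
 \E_o[\one_{A_{i,S}}|D_S|^2]&\lesssim q_\beta^{-|S|}\Var_oE\qquad(|S|\ge2),\label{eq:DE}\\
 \E_o[\one_{A_{i,S}}|\nabla_iD_S|^2]&\lesssim q_\beta^{1-|S|}\,\E_o[\one_{\{x_i\in C_o\}}|F_i|^2].\label{eq:DF}
\end{align}
Now \eqref{eq:DE} and \eqref{eq:mobius} prove \eqref{eq:blockE}.

\emph{Step 2: saving one vacancy.}
Let $|S|=\nu+1$ and $\theta=\delta/(4r\sqrt{1+\beta})$. Fix a coordinate plane, and let $\Theta_t$ be the rotation by the angle $t$ in it. For $I\subset S\setminus i$, let $x^{I,t}$ be obtained by rotating the atoms of $I$ about $x_i$ by $\Theta_t$.

Suppose that $x\in A_o\cap A_{i,S}$ and $|t|\le\theta$. No atom moves by more than $\delta/4$, so $x^{I,t}\in A_{i,S}$. The terms of $H$ that change have bounded first and second derivatives there. Taylor's formula gives
\[
 H(x^{I,t})\le H(x)+t\sum_{j\in I}\tau_j(x)+Ct^2,
\]
where $\tau_j$ is the derivative of $H$ under rotation of atom $j$ alone.

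Choose $t=\pm\theta$ so that $t\sum_{j\in S\setminus i}\tau_j\le0$, and order the atoms by increasing $t\tau_j$. Then every partial sum is nonpositive. Since $\beta\theta^2\le1$, each configuration $x^{(k)}$ in \eqref{eq:rot} satisfies $\pi(x)\lesssim\pi(x^{(k)})$. The sign and the order depend on $x$, so we sum over all possibilities:
\[
 \pi(x)\,|(\Theta_\theta-\mathrm{Id})\nabla_iu(x_S)|^2
 \lesssim\sum_{t=\pm\theta}\ \sum_{I\subset S\setminus i}\ \sum_{j\in S\setminus i}
 \bigl(\pi\,\one_{A_{i,S\setminus j}}|\nabla_iD_{S\setminus j}|^2\bigr)(x^{I,t}).
\]
Here we used that the left side is the same for both signs of $\theta$.

Each map $x\mapsto x^{I,t}$ is injective and preserves volume. Integrate over $A_o\cap A_{i,S}$, and apply \eqref{eq:DF} to the sets $S\setminus j$, which have $\nu$ elements. Then sum over the coordinate planes, using $\sum|(\Theta_\theta-\mathrm{Id})a|^2=4(d-1)\sin^2(\theta/2)|a|^2$. The result is
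\[
 \E_o[\one_{A_o\cap A_{i,S}}|\nabla_iD_S|^2]\lesssim(1+\beta)\,q_\beta^{1-\nu}\,\E_o[\one_{\{x_i\in C_o\}}|F_i|^2].
\]
For $|S|\le\nu$ the same bound follows directly from \eqref{eq:DF}. Differentiating \eqref{eq:mobius} now proves \eqref{eq:blockF}.
\end{proof}

The left sides of \eqref{eq:blockE} and \eqref{eq:blockF} vanish when $n_o>n_*$. Taking expectations in \eqref{eq:blockF} and summing over $o$ gives the bound on $\gF$.

For the energy, fix a class. Given $\mathcal G$, the energy $E(u)$ is a constant plus a sum of independent terms, one for each block. Hence
\[
 \sum_{o\text{ in the class}}\E\Var_oE(u)=\E\Var(E(u)\mid\mathcal G)\le\mathcal L_{\rm E}(u).
\]
Summing over the classes and using \eqref{eq:blockE} gives the bound on $\gE$. \qed

\section{Proof of the finite-sample bound (Theorem~\ref{thm:finite})}\label{app:finite}

We define local quadratic forms $X_b,Y_b\ge0$ on $U_M$, and identify them with matrices in a basis orthonormal for $\|\cdot\|_*$.

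Under Assumption~\ref{A}, the index is $b=(\alpha,i)$. On the configuration $\R_\alpha$, put
\[
 X_b(u)=\gamma\,\eta_i\sum_{c\ni x_i}|\nabla_iu(c)|^2,\qquad Y_b(u)=\eta_i|F_i(u)|^2 .
\]
These depend only on the sites within distance $2r$ of $y_i$. Split the sites into at most $K^2$ classes, within each of which these neighbourhoods are disjoint.

Under Assumption~\ref{B}, the index is $b=(\alpha,o)$, and
\[
 X_b(u)=\gamma\,\one_{A_o}\sum_{x_i\in C_o}\sum_{c\ni x_i}|\nabla_iu(c)|^2,\qquad
 Y_b(u)=\one_{\{n_o\le n_*\}}\sum_{x_i\in C_o}|F_i(u)|^2 .
\]
We use the classes of Appendix~\ref{app:gibbs}. When treating a class, we condition on its $\mathcal G$ in every configuration.

In both cases the pairs $(X_b,Y_b)$ in a class are independent. By \eqref{eq:site} or \eqref{eq:blockF}, they satisfy $\sum_b\E X_b\preceq\sum_b\E Y_b$. Moreover $X_b,Y_b\preceq L\,\mathrm{Id}$, with $L=(\nu K^\nu)^2$ or $L=n_*4^{n_*}$ respectively.

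Put $Z_b=(X_b-3Y_b)/(12L)$. Then $\|Z_b\|\le1$ and $Z_b^2\preceq(X_b+9Y_b)/(72L)$. Hence
\[
 \log\E e^{Z_b}\preceq\E(Z_b+Z_b^2)\preceq\frac{\E(7X_b-9Y_b)}{72L},
\]
and the sum of the right sides over a class is negative semidefinite. For independent symmetric matrices,
$\E\tr\exp\sum_bZ_b\le\tr\exp\sum_b\log\E e^{Z_b}$ \cite[Lemma 3.4]{Tr}.
Therefore $\E\tr\exp\sum_bZ_b\le M$ for each class, and the conditioning can now be removed.

Let $k$ be the number of classes. The map $Z\mapsto\tr e^Z$ is convex, so $\E\tr\exp(k^{-1}\sum_bZ_b)\le M$, where the sum now runs over all indices. By Markov's inequality, with probability at least $1-\epsilon$,
\[
 \sum_bX_b\preceq3\sum_bY_b+12Lk\log(M/\epsilon)\,\mathrm{Id}.
\]
Since $\gamma\mathcal D\le\sum_bX_b$ and $\sum_bY_b\le\mathcal F$, this proves \eqref{eq:finite}. \qed

\end{document}
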